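# TRAJECTORY-ADAPTIVE PROBABILITY FLOW: SQUARE-ROOT COMPLEXITY FOR ODE SAMPLING WITH AN EXACT DENOISER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much a probability-flow sampler gains when each trajectory chooses its own step sizes. We assume an exact denoiser and data in a ball of radius $R$, with no smoothness condition. Let $\sigma$ be the terminal noise level and $\rho=R/\sigma$. Let $D$ be of order $\min\{d,\log K,\rho^2\}$, where $d$ is the dimension and $K\le\infty$ is the size of the support. We prove that a high-order explicit Runge–Kutta method with a local step rule samples the $\sigma$-smoothed law to total-variation error $\varepsilon$ with $O(\sqrt D\log^{10}(\rho/\varepsilon))$ expected denoiser evaluations and Jacobian–vector products. No noise is added to the state. The previous guarantees we know for such solvers on general data are at least linear in the ambient or intrinsic dimension. Conversely, one finite data law forces each fixed explicit Runge–Kutta method to take $\Omega(\rho^2)$ steps on every predetermined schedule, if its iterates must be $\rho^{-5}$-accurate at all grid levels. With our rule, a method of order $p\ge3$ meets this requirement in $\rho^{1+O(1/p)}$ expected steps.

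## 1 INTRODUCTION

A diffusion trajectory can be calm for a long time and then commit abruptly to one output. Consider two seeds that make this commitment at different noise levels. Each needs short steps only near its own decision. A schedule shared by all seeds must take short steps wherever any of them might decide.

Anonymous (2026) describes these decisions as competition between routes, measured by posterior covariance. Its Appendix C.4 finds experimentally that averaging this difficulty into one global schedule can hurt, while refining individual trajectories can help. Its Theorem 48 shows that an oracle benefits from adaptation under a postulated loss model. This leaves the main questions open. Can a real solver anticipate the decisions of an arbitrary data law, and can doing so change the order of the sampling cost?

A covariance identity suggests what to hope for. The squared Frobenius norm of the denoiser Jacobian averages $O(D)$ over seeds and log-noise levels. The norm is therefore at most of order $\sqrt D$ on average, although it can reach order $D$ during a decision. Steps inversely proportional to this norm should cost $\sqrt D$ in total. Two obstacles remain. A route with negligible posterior weight might become relevant within one step. Also, state-dependent step sizes make the sampler discontinuous and can distort its output law. We overcome both by using the monotonicity of the denoiser.

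Our contributions are threefold. All assume bounded data and an exact denoiser.

1. **We show that two local tests certify the near future.** One tests the Jacobian norm, and the other evaluates the denoiser one Euler step backward. Outside a negligible set, passing both at scale $t$ guarantees high-order accuracy for steps of length $t/\mathrm{polylog}$ (Theorem 2).
2. **We obtain square-root complexity for an ODE solver.** The resulting sampler needs $\widetilde O(\sqrt D)$ evaluations, with polylogarithmic dependence on accuracy. At the same cost it inverts the flow accurately on typical inputs (Theorem 3 and Corollary 4).
3. **We separate adaptive from global schedules.** For a fixed Runge–Kutta method whose iterates must all have inverse-polynomial accuracy, every predetermined schedule can need $\Omega(D)$ steps, even when tuned to the data (Theorem 5).

## 2 RELATED WORK

**Convergence of ODE samplers.** Without smoothness assumptions on the data, the probability-flow sampler (Song et al., 2021) needs $\widetilde O(d/\varepsilon)$ steps in total variation (Li et al., 2024). The dimension can be replaced by an intrinsic one (Liang et al., 2025). Higher order improves the dependence on accuracy, with dimension dependence $d^{1+O(1/p)}$ (Huang et al., 2025; Li et al., 2025). The closest result is that of Gatmiry et al. (2026), who combine collocation with a Langevin corrector to obtain $\widetilde O(\rho^2)$ evaluations. We obtain $\widetilde O(\min\{\sqrt d,\sqrt{\log K},\rho\})$ without a corrector. These earlier analyses tolerate some denoiser error, whereas ours does not.

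**General samplers and query complexity.** Chen et al. (2023) obtain $\sqrt d$ dependence with a corrector and a Lipschitz score. Xun & Price (2026) prove an $\widetilde\Omega(\sqrt d)$ lower bound for arbitrary samplers using approximate scores. That oracle model is studied further in arXiv:2612.31494 and arXiv:2612.27482. We claim no priority for the exponent $1/2$ among unrestricted randomized samplers. Our subject is what ODE integration achieves by itself.

**Schedules and regularity.** Wainwright (2026) derives data-dependent global schedules from denoising error. Pathwise step control is used empirically for diffusion models (Jolicoeur-Martineau et al., 2021), and Hofmann et al. (2001) analyze it for stochastic differential equations. The preprint arXiv:2612.37978 bounds the probability of large score Jacobians and nearby complex zeros for arbitrary data.

**Tools.** The covariance identity comes from stochastic localization, as used by Benton et al. (2024). Lemma 8 is a localized Gaussian change of variables in the tradition of Ramer (1974). Working on a large set where a vector field is Lipschitz is familiar from Crippa & De Lellis (2008). Our hard instance uses the abrupt collapse onto a large codebook, which also underlies Biroli et al. (2024) and Xun & Price (2026).

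## 3 LOCAL REGULARITY OF THE FLOW

We first define the states from which a step should be safe, then show that they are common and that the step is accurate. Appendix A collects conventions, and Appendix B contains all proofs.

### 3.1 THE FLOW HAS A MONOTONE VELOCITY

Let $X\sim\mu$ in $\mathbb R^d$ with $|X|\le R$. We use inverse noise level $s$ as time. Let $Z_s=sX+G$, where $G\sim\mathcal N(0,I_d)$ is independent of $X$, and let $f_s$ be its density. Define
$$m(z,s)=\mathbb E[X\mid Z_s=z],\qquad A(z,s)=s\,\mathrm D_zm=s^2\operatorname{Cov}(X\mid Z_s=z).$$
The probability flow is
$$\dot z=m(z,s).\tag{1}$$
It transports $f_s$ to $f_{s'}$. The usual variance-exploding state is $z/s$, and Euler's method for (1) is DDIM. Since $A\succeq0$, the map $m(\cdot,s)$ is monotone. Hence **the flow toward smaller $s$ never increases distances**.

Fix the terminal level $S=1/\sigma$ and assume $\rho=RS\ge3$. Let $D\in[4,6\rho^2]$ satisfy
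$$\mathbb E\exp\big(s^2|X-m(Z_s,s)|^2/D\big)\le2\qquad(0<s\le S).\tag{2}$$
Lemma 6 shows that $D=\min\{16d,\,16\log_2(2K),\,6\rho^2\}$ always qualifies.

A *method* is an explicit Runge–Kutta method of order $p\ge1$ with $n$ stages, applied to (1). We write its coefficients as $a_{ij}$, with the output weights in row $n+1$. We require nodes $c_i=\sum_ja_{ij}\in[0,1]$ and put $\kappa=\max_i\sum_j|a_{ij}|\ge1$.

### 3.2 MOST STATES ARE REGULAR AT THE SQUARE-ROOT SCALE

Let $0<t\le D^{-1/2}$. A state $z$ is **$t$-regular** at level $s$ if $t\|A(z,s)\|_F\le4$ and some witness $z'$ satisfies
$$|z'-(z-ts\,m(z,s))|\le2\sqrt t,\qquad s\,|m(z',(1-t)s)-m(z,s)|\le2/\sqrt t.\tag{3}$$
The covariance bound says that no sharp decision is under way. The witness says that none has just ended.

**Proposition 1 (Irregular states are rare).** *For $T\ge1$ and $0<t\le D^{-1/2}$,*
$$\int_{\log S-T}^{\log S}\mathbb P\{Z_{e^u}\text{ is not }t\text{-regular at level }e^u\}\,du\le CTDt^2.$$

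### 3.3 REGULARITY CERTIFIES THE NEXT STEP

Let $F$ be one numerical step from $s$ to $s'=(1+h)s$, and let $\Phi$ be the exact flow between these levels. The density ratio
$$J(z)=\det \mathrm DF(z)\,\frac{f_{s'}(F(z))}{f_s(z)}$$
would equal one if $F=\Phi$. Put $\chi(z)=\mathbb E[\langle z,sX\rangle^2\mid Z_s=z]^{1/2}$, so that $\mathbb E\chi(Z_s)\le2\rho^2$.

**Theorem 2 (Local certificate).** *There is a universal $C_*$ with the following property. Fix a method, $s\le S$, $t\le D^{-1/2}$, and an integer $L\ge C_*\log\rho$. Put $r=t/(C_*\kappa L^2)$. Outside an exceptional set of $f_s$-mass at most $14nLe^{-L}$, every $t$-regular $z$ satisfies the following for all $\vartheta\in(0,1]$ and real $|h|\le\vartheta r/4$:*

1. *$F-\Phi$ is holomorphic and bounded by $\vartheta^{p+1}$ on the complex ball of radius $1/(80\rho)$ about $z$.*
2. *$|\log J(z)|\le C(\rho^2+\chi(z))\vartheta^{p+1}$.*
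3. *$s\,|m(F(z),s')-m(z,s)|\le C/\sqrt t$.*

The ambient dimension does not appear. The proof uses the witness to make the denoiser Lipschitz on the entire regular set, including across its different components. Small displacements built from the denoiser are then injective there. A Gaussian change of variables shows that such displacements rarely change a route's log-weight much. This controls the next Taylor coefficient of the trajectory, and the argument repeats at every order.

## 4 TRAJECTORY-ADAPTIVE SAMPLING

### 4.1 A MATRIX-FREE STEP RULE

Fix $\varepsilon\in(0,1/2)$ and a method of order $p\ge3$. For sufficiently large universal constants $C_0$ and then $C_1$, set
$$L=\lceil C_1\log(\kappa n\rho/\varepsilon)\rceil,\qquad \vartheta^{p-2}=\frac{\varepsilon}{(C_0\kappa\rho L)^{12}},\qquad \theta=\frac{\vartheta}{8C_*\kappa L^2}.$$
The *scales* are the powers of two in $(\rho^{-2}/2,\,D^{-1/2}]$. The smallest, $t_0$, is at most $\rho^{-2}$.

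Before sampling, draw independently $U\sim\mathrm{Unif}[1,2]$, $V\sim\mathrm{Unif}[0,1]$, and standard Gaussian probes $g_1,\dots,g_{11L}$. These form the *rule randomness*. Define levels
$$s_i=R^{-1}\exp(-L-V+i\theta t_0),\qquad i\ge0.$$
A scale $t$ is *aligned* at index $i$ if $t/t_0$ divides $i$. It *passes* at $(z,s)$ if $t=t_0$, or if
$$t\Big(\frac1{11L}\sum_j|A(z,s)g_j|^2\Big)^{1/2}\le U
\quad\text{and}\quad
\sqrt t\,s\,\big|m(z-ts\,m(z,s),(1-t)s)-m(z,s)\big|\le U.\tag{4}$$

**The sampler** starts from a standard Gaussian seed at $s_0$. At index $i$ it selects the largest aligned scale $t$ that passes, and takes one Runge–Kutta step to index $i+t/t_0$. The last step is shortened to end at the requested level.

Given the rule randomness, this is a deterministic map of the seed. Each step costs at most $n+CL$ evaluations, where a Jacobian–vector product counts as one evaluation.

**The inverter** starts at level $S$ and steps down to the nearest $s_i$. It then uses the same rule with decreasing indices until it reaches $s_0$.

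### 4.2 SQUARE-ROOT COMPLEXITY

**Theorem 3 (Adaptive sampling and inversion).** *Assume $|X|\le R$, condition (2), and exact evaluations. For every stopping level in $[e^{-L}/R,S]$:*

1. *Conditional on the rule randomness, the sampler's output has some total-variation distance from the exact marginal. The expectation of this distance is at most $\varepsilon$.*
2. *With probability at least $1-\varepsilon$, the output is the exact flow image of a seed within distance $\varepsilon$ of the given seed.*

*On an input drawn from $f_S$, the inverter is within $\varepsilon$ of the exact inverse with probability at least $1-\varepsilon$. For both procedures, the expected number of steps is at most*
$$C\kappa L^7\sqrt D\,\big(C\kappa\rho L/\varepsilon\big)^{36/p}.\tag{5}$$

The first conclusion controls the probabilities of all terminal routes at once, however the routes are defined. The second is a backward-error statement. It remains meaningful when the exact flow is very sensitive to its seed.

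**Corollary 4 (High accuracy).** *Under the same assumptions, a method of order $\lceil\log(\rho/\varepsilon)\rceil+3$ gives these guarantees with*
$$O\Big(\min\big\{\sqrt d,\ \sqrt{\log 2K},\ \rho\big\}\,\log^{10}(\rho/\varepsilon)\Big)$$
*expected evaluations.*

## 5 GLOBAL SCHEDULES PAY A NEARLY QUADRATIC PRICE

The adaptive sampler is accurate at whichever level it is stopped. We ask the same of a predetermined schedule, at its own grid levels.

**Theorem 5 (Lower bound for global schedules).** *For every sufficiently large $\rho$ there is a law $\mu_\rho$ on at most $e^{\rho^2}$ atoms, with $RS=\rho$, such that the following holds. For each method there are $c,\rho_0>0$ such that, if $\rho\ge\rho_0$, every deterministic grid $0<s_0<\dots<s_N=S$ with $s_0\le S/2$ whose iterates satisfy*
$$\mathrm{TV}(\operatorname{Law}(z_k),f_{s_k})\le\rho^{-5}\qquad(0\le k\le N)$$
*has $N\ge c\rho^2$.*

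The grid may depend on the law and the method. For the same law, accuracy, and method of order $p\ge3$, Theorem 3 gives $\rho^{1+O(1/p)}$ steps. Fixed high order alone therefore cannot produce the gain.

The lower bound has three restrictions. The method is fixed as $\rho$ grows. Accuracy is required at every grid level, not only the last. The instance has exponentially large ambient dimension, so the separation is in $\rho$ and $\log K$, not in $d$.

## 6 CONCLUSION

With an exact denoiser, sharp route decisions can be anticipated from the current Jacobian and one backward probe. A solver that uses this information pays for the average sensitivity along its trajectory, at most about $\sqrt D$. A global schedule can be forced to pay for the peak sensitivity, about $D$. These results are asymptotic, and we do not claim a practical speedup from our constants. Learned denoisers, sharp exponents for low orders, and a lower bound using only terminal accuracy are not covered.

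# APPENDIX

## A NOTATION AND CONVENTIONS

The letter $C$ denotes a universal constant. The symbol $\mathrm D$ denotes a Jacobian, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. For complex vectors, $\langle\cdot,\cdot\rangle$ is bilinear and $|\cdot|$ is the Hermitian norm.

To *normalize a level* $s$, replace $X$ by $sX$ and divide time by $s$. The level becomes $1$ and $|X|\le\rho$. The state, the matrix $A$, and Runge–Kutta steps are unchanged. We then write $Z=Z_1$ and $m(z)=m(z,1)$. The posterior at $z$ is $\mu_z$, with expectation $\mathbb E_z$.

## B PROOFS

### B.1 THE COVARIANCE BUDGET

**Lemma 6 (Choices of $D$).** *Each of $16d$, $16\log_2(2K)$, and $6\rho^2$ satisfies (2).*

*Proof.* Normalize the level. The last choice follows from $|X-m|\le2\rho$. For the first, $X-m(Z)=\mathbb E[G\mid Z]-G$. Convexity bounds (2) by $\mathbb Ee^{4|G|^2/D}=(1-8/D)^{-d/2}\le2$.

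For the second, let $X'$ be a conditionally independent posterior draw, and put $G'=Z-X'$. Let $W$ be the largest absolute projection of $G$ onto a unit vector pointing from $X$ to another atom, with $W=0$ if $K=1$. Define $W'$ likewise from $(X',G')$. Since $X-X'=G'-G$, we have $|X-X'|\le W+W'$. The two variables have the same law, and $\mathbb Ee^{W^2/4}\le\sqrt2K$. Jensen and Cauchy–Schwarz bound (2) by $\mathbb Ee^{4W^2/D}\le(\sqrt2K)^{16/D}\le2$. ∎

*Proof of Proposition 1.* Put $u=\log s$ and $e(u)=s^2\mathbb E|X-m|^2$, which lies in $[0,D]$ by (2). We use the standard identity
$$\frac{d}{d(s^2)}\mathbb E|X-m|^2=-\mathbb E\|\operatorname{Cov}(X\mid Z_s)\|_F^2$$
(see Benton et al., 2024). It gives $e'=2e-2\mathbb E\|A\|_F^2$. Set $\Gamma(u)=D+\mathbb E\|A\|_F^2$. On any interval of length $T\ge1$ below $\log S$,
$$\int\Gamma(u)\,du\le3DT.\tag{6}$$

Along the flow, let $a=s^2\frac d{ds}m(z_s,s)$. At a normalized level, differentiating the posterior gives
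$$a=\operatorname{Cov}_z(X,\xi),\qquad \xi=\langle z-X,X-m(z)\rangle+\operatorname{tr}A.$$
Given $X$, we have $\xi=\langle G,w\rangle-\operatorname{div}w$ for $w(G)=X-m(X+G)$. Gaussian integration by parts yields
$$\mathbb E\xi^2=\mathbb E|w|^2+\mathbb E\operatorname{tr}\big((\mathrm Dw)^2\big)\le\Gamma.$$
Since $|a|^2\le\|A\|_F\,\mathbb E_z\xi^2$, Young's inequality gives $\mathbb E|a|^{4/3}\le\Gamma$.

Suppose $\int_{u-2t}^u|a|\le t^{-1/2}$. As $t\le1/2$, we then have $s|m(z_{s'},s')-m(z_s,s)|\le2/\sqrt t$ throughout $s'\in[(1-t)s,s]$. Thus $z_{(1-t)s}$ is a witness. By Markov and Hölder, this supposition fails with probability at most
$$t^{2/3}(2t)^{1/3}\int_{u-2t}^u\Gamma.$$
The covariance condition fails with probability at most $t^2\Gamma(u)$. Integrate both bounds and apply (6). ∎

### B.2 COMPLEX POSTERIORS AND INJECTIVE DISPLACEMENTS

Normalize the level and fix $t,L$ as in Theorem 2. Any two $t$-regular points satisfy
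$$t\,|m(z_1)-m(z_2)|\le|z_1-z_2|+12\sqrt t.\tag{7}$$
To see this, write $\Delta$ for differences between the two points and use primes for their witnesses. By (3), $\Delta m'=\Delta m+e_1$ and $\Delta z'=\Delta z-t\Delta m+e_2$, with $t|e_1|,|e_2|\le4\sqrt t$. Monotonicity at level $1-t$ gives
$$0\le\langle\Delta m',\Delta z'\rangle=\langle\Delta m',\Delta z+te_1+e_2\rangle-t|\Delta m'|^2,$$
which implies (7).

Call $(y,s')\in\mathbb C^d\times\mathbb C$, with $|s'|\le2$, **near** a real point $z$ if
$$e^{s'\langle y,x\rangle-s'^2|x|^2/2}\mu(dx)\ \propto\ e^{g(x)}\mu_z(dx)
\quad\text{with}\quad
\mathbb E_z\big[e^{2|g|};\,|g|>\tfrac15\big]\le2e^{-L}.$$

**Lemma 7 (Estimates near regular points).** *If $(y,s')$ is near a $t$-regular $z$, then $|\mathbb E_ze^g-1|\le1/2$, so $m$ is holomorphic at $(y,s')$. Its value $\widetilde m$ and Jacobian satisfy*
$$|\widetilde m-m(z)|\le\frac C{\sqrt t},\qquad\|\mathrm D_ym\|_F\le\frac Ct,\qquad\|\mathrm D_ym\|_*\le C\rho^2,\qquad|\langle z,\widetilde m\rangle|\le3\chi(z).\tag{8}$$
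*If $(y_i,s')$ is near a $t$-regular $z_i$ for $i=1,2$, then*
$$t\,|\widetilde m_1-\widetilde m_2|\le C(|z_1-z_2|+|y_1-y_2|).\tag{9}$$

*Proof.* We have $|\mathbb E_ze^g-1|\le e^{1/5}-1+4e^{-L}\le1/2$. Let $\nu=e^g\mu_z/\mathbb E_ze^g$. Its total variation measure $|\nu|$ is at most $3\mu_z$ plus a measure of mass $4e^{-L}$. Therefore
$$B=\int(x-m(z))(x-m(z))^\top d|\nu|\quad\text{satisfies}\quad\|B\|_F\le12/t+16\rho^2e^{-L}\le C/t.$$
Cauchy–Schwarz gives the first bound in (8).

The same matrix integral against $\nu$ has squared Frobenius norm $\iint\langle x-m(z),x'-m(z)\rangle^2d\nu\,d\bar\nu\le\|B\|_F^2$. Since $\mathrm D_ym=s'\operatorname{Cov}_\nu(X)$, the second bound follows. The third uses $|x|\le\rho$. The fourth uses Cauchy–Schwarz and $\mathbb E_ze^{2|g|}\le2$.

If $|m(z_1)-m(z_2)|\ge24/\sqrt t$, then (7) gives $t|m(z_1)-m(z_2)|\le2|z_1-z_2|$, and (9) follows from (8).

Otherwise all four means lie within $C/\sqrt t$ of each other. Write $\nu_1=\lambda e^\ell\nu_2$, where $\ell(x)=s'\langle y_1-y_2,x-\bar m\rangle$ and $\bar m=(m(z_1)+m(z_2))/2$. Exchanging the indices if necessary, assume $|\lambda|\le1$. The inequality $|e^\ell-1|\le|\ell|\max(1,|e^\ell|)$ gives $|\nu_1-\lambda\nu_2|\le|\ell|(|\nu_1|+|\nu_2|)$. Moreover,
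$$\widetilde m_1-\widetilde m_2=\int(x-\widetilde m_2)\,d(\nu_1-\lambda\nu_2).$$
Pair this with a unit vector and apply Cauchy–Schwarz, using the bound on $B$ at both points. The result is at most $C|y_1-y_2|/t$. ∎

Let $b$ be a smooth vector field and $\tau$ a constant, both possibly complex. Call $(b,\tau)$ **$\alpha$-tame** on $E$ if, for all $z,z'\in E$,
$$|\tau|\le\alpha t,\quad|b(z)-\tau m(z)|\le\alpha\sqrt t,\quad\|\mathrm Db(z)\|_F\le\alpha,\quad|b(z)-b(z')|\le\alpha|z-z'|.$$
The least such $\alpha$ is a seminorm. Define
$$u_{b,\tau}(z,x)=\operatorname{tr}\mathrm Db(z)-\langle z-x,\,b(z)-\tau x\rangle.$$

**Lemma 8 (Tame displacements give small log-weight changes).** *If $(b,\tau)$ is real and $\alpha$-tame on a Borel set $E$, then*
$$\mathbb E\big[\mathbf 1_E(Z)\exp(|u_{b,\tau}(Z,X)|/(4\alpha))\big]\le4.$$

*Proof.* Let $(b',\tau')=\pm(b,\tau)/(2\alpha)$. The map $z\mapsto z+b'(z)$ is injective on $E$. With $\varphi$ the standard Gaussian density, every $x$ therefore satisfies
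$$\int_E\varphi\big(z+b'(z)-(1+\tau')x\big)\det(I+\mathrm Db')\,dz\le1.$$
The power series for the logarithm gives $\log\det(I+\mathrm Db')\ge\operatorname{tr}\mathrm Db'-1/4$. Since $t^2\le1/D$, we also have $|b'-\tau'x|^2/2\le(1+|x-m|^2/D)/4$. Integrating in $x$ yields
$$\mathbb E\Big[\mathbf 1_E\exp\Big(\pm\frac{u_{b,\tau}}{2\alpha}-\frac12-\frac{|X-m|^2}{4D}\Big)\Big]\le1.$$
Cauchy–Schwarz and (2) give $\mathbb E[\mathbf 1_Ee^{\pm u_{b,\tau}/(4\alpha)}]\le e^{1/4}2^{1/8}\le2$. Add the two signs. ∎

### B.3 THE LOCAL CERTIFICATE

*Proof of Theorem 2.* Write $h=\zeta r$ and set $c_0=1$. The exact solution $Y_0=\Phi$, the stages $Y_1,\dots,Y_n$, and the output $Y_{n+1}=F$ satisfy
$$Y_0(\zeta)=z+r\int_0^\zeta m(Y_0(\omega),1+\omega r)\,d\omega,\qquad
Y_i(\zeta)=z+\zeta r\sum_ja_{ij}\,m(Y_j(\zeta),1+c_j\zeta r).\tag{10}$$
Near $\zeta=0$, expand $Y_i=z+\sum_{k\ge1}b_{ik}(z)\zeta^k$. The coefficients are smooth real fields on $\mathbb R^d$. Put $\tau_{ik}=c_ir\mathbf 1_{k=1}$, $u_{ik}=u_{b_{ik},\tau_{ik}}$, and $\alpha=1/(400L^2)$.

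**Step 1: induction on the Taylor order.** Let $E_0$ consist of the $t$-regular points with $\mathbb E_ze^{|X-m|^2/D}\le e^L$. This removes mass at most $2e^{-L}$. We construct $E_0\supset E_1\supset\dots\supset E_L$ such that, on $E_k$, all $i$ and $1\le l\le k$ satisfy
$$(b_{il},\tau_{il})\text{ is }\alpha\text{-tame},\qquad\mathbb E_ze^{|u_{il}|/(4\alpha)}\le e^L.\tag{11}$$
Once a coefficient is tame, Lemma 8 and Markov's inequality supply its moment bound after removing mass $4e^{-L}$. The total removed is at most $(2+4(n+2)L)e^{-L}\le14nLe^{-L}$.

For $k=1$, Lemma 7 with $g=0$ shows that $(tm,t)$ is $C$-tame. Hence $(b_{i1},\tau_{i1})=c_ir(m,1)$ is $\alpha$-tame when $C_*$ is large.

Assume (11) for some $1\le k\le L$. For $|\zeta|\le1$, put $b=\sum_{l\le k}b_{il}\zeta^l$ and $\tau=c_i\zeta r$. This pair is $L\alpha$-tame. The posterior at $(z+b,1+\tau)$ is proportional to $e^g\mu_z$, where
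$$g=\sum_{l\le k}\zeta^lu_{il}-\tfrac12\langle b-\tau x,b-\tau x\rangle,\qquad
f_{1+\tau}(z+b)=f_1(z)\,e^{-\operatorname{tr}\mathrm Db}\,\mathbb E_ze^g.\tag{12}$$
We have $|g|\le\sum_l|u_{il}|+(L\alpha)^2(1+|x-m|^2/D)$. Since $1/(8L\alpha)=50L$, convexity gives $\mathbb E_ze^{50L|g|}\le e^{L+1}$. Consequently,
$$\mathbb E_z\big[e^{2|g|};\,|g|>\tfrac1{10}\big]\le e^{L+1-(50L-2)/10}\le e^{-L}.\tag{13}$$
In particular, $(z+b,1+\tau)$ is near $z$.

Set $M_i(z,\zeta)=m(z+b,1+\tau)$. It is holomorphic in $\zeta$ on the closed unit disc. By (8), (9), and $L\alpha\le1$, the pair $(tM_i,t)$ is $C$-tame on $E_k$, with $C$ independent of $k$. Let $M_{ik}$ be the $k$th Taylor coefficient of $M_i$. Cauchy's formula shows that $(tM_{ik},0)$ is $C$-tame.

Comparing coefficients in (10) gives
$$b_{0,k+1}=\frac{rM_{0k}}{k+1},\qquad b_{i,k+1}=r\sum_ja_{ij}M_{jk}\quad(i\ge1).$$
These fields are $(C\kappa r/t)$-tame, hence $\alpha$-tame. This closes the induction.

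**Step 2: from polynomials to solutions.** Fix $z\in E_L$, and let $\bar Y_i$ be the degree-$L$ Taylor polynomials. Put $\eta=1/(20\rho)$. Moving $\bar Y_i(\zeta)$ by a complex vector $e$ with $|e|\le\eta$ adds $(1+\tau)\langle e,x\rangle$ to $g$, a change of at most $1/10$. By (13), the moved point is still near $z$. Thus $m$ is holomorphic and $(C/t)$-Lipschitz in space on these balls.

The nonconstant coefficients of $M_i$ are bounded by $C/\sqrt t$. On $|\zeta|\le1/2$, the polynomials therefore satisfy (10) with defect at most $C\kappa rt^{-1/2}2^{-L}\le\eta/4$.

Replace the initial point in (10) by any complex $z'$ with $|z'-z|\le\eta/4$. Consider tuples of holomorphic curves on $|\zeta|<1/2$ within uniform distance $\eta$ of $(\bar Y_i)$. The right side of (10) maps this set into itself and contracts by $C\kappa r/t\le1/4$. Hence the exact solution, stages, and output are holomorphic in $(z',\zeta)$ and remain near $z$. Conclusion 3 follows from (8).

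Also $|F-\Phi|\le2\eta+2L\alpha\le1$. This difference vanishes to order $p+1$ at $\zeta=0$. Schwarz's lemma gives $|F-\Phi|\le(2|\zeta|)^{p+1}$, proving conclusion 1.

**Step 3: the density ratio.** Differentiate the stage equations and use (8). Every stage Jacobian has operator norm at most $2$, and
$$\|\mathrm DF-I\|_{\mathrm{op}}\le\tfrac12,\qquad\|\mathrm DF-I\|_*\le C\rho^2.$$
Write $\bar Y_{n+1}=z+b$ and $F(z)=z+b+e$, with $|e|\le\eta$. By (12),
$$J=\det \mathrm DF\cdot\exp\Big(-\operatorname{tr}\mathrm Db-\langle z+b,e\rangle-\tfrac12\langle e,e\rangle\Big)\cdot\mathbb E_ze^{g+(1+\zeta r)\langle e,X\rangle}.$$
The last factor is within $1/2$ of one. Thus $J$ is holomorphic and nonzero on $|\zeta|<1/2$.

Apply the last two bounds of (8) to the stages, and to the coefficients $M_{jk}$ through Cauchy's formula. Since $L\kappa r\le1$, we obtain
$$|\operatorname{tr}\mathrm Db|\le C\rho^2,\qquad|\langle z,b\rangle|+|\langle z,b+e\rangle|\le C\chi(z).$$
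Together with $|b|\le2\rho$, this gives $\log|J|\le C(\rho^2+\chi(z))$.

The exact flow has density ratio one, so $\log J$ vanishes to order $p+1$ at zero. The Borel–Carathéodory inequality bounds $|\log J|$ by $C(\rho^2+\chi(z))$ on $|\zeta|\le1/4$. Schwarz's lemma supplies the factor $(4|\zeta|)^{p+1}$, proving conclusion 2. ∎

### B.4 STEP COUNT AND OUTPUT LAW

The *ideal run* applies the step rule to an exact trajectory with marginals $f_s$. Let $M$ be the number of grid levels up to $S$, plus one. There are at most $L$ scales, and $M\le C\kappa\rho^2L^3/\vartheta$. Below, $M$ stands for this deterministic bound. Put
$$\delta=\vartheta^{p+1},\qquad\mathcal E=ML\big(nLe^{-L}+ML\rho^4\delta\big).$$
We have $M^3L^2\rho^4\delta\le C\kappa^3\rho^{10}L^{11}\vartheta^{p-2}$, and $M$ is polynomial in $\kappa\rho L/\varepsilon$. Choosing $C_0$ and then $C_1$ large therefore makes
$$M\mathcal E\le c_0\varepsilon\tag{14}$$
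for any prescribed universal $c_0>0$.

**Lemma 9 (Ideal step count).** *In either direction, the ideal run takes at most $CL^5\sqrt D/\theta$ steps in expectation.*

*Proof.* Let $q_t(u)$ be the probability that scale $t$ fails at $Z_{e^u}$. The first test in (4) fails with probability at most $t^2\Gamma(u)$.

For the second test, put $t'=CL^2t$ with $C$ large, and suppose first that $t'\le D^{-1/2}$. Apply conclusion 3 of Theorem 2 to Euler's method, with regularity scale $t'$ and $h=-t$. The test passes at every $t'$-regular state outside a set of mass $14Le^{-L}$. The relevant log-time range has length at most $2L$. Proposition 1 and (6) give
$$\int q_t(u)\,du\le CL^5Dt^2+CL^2e^{-L}.$$
If $t'>D^{-1/2}$, the same bound follows from $q_t\le1$.

The levels aligned for $t$ have log-spacing $\theta t$ and a uniform offset. The expected number of failures at these levels is thus at most $\frac2{\theta t}\int q_t$. Summing over dyadic $t\le D^{-1/2}$ gives $CL^5\sqrt D/\theta$, since the exceptional terms total $O(1)$ by (14).

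Apart from a shortened step, the steps form disjoint dyadic intervals of indices. There are at most $CL\sqrt D/\theta$ of the largest scale. For any other step, the run visited the entry endpoint of its dyadic parent, and the parent's scale failed there. Each failure is charged at most twice. In inversion, parents extending beyond the starting index contribute at most $2L$ further steps. ∎

*Proof of Theorem 3.*

**Step 1: accepted states are good.** Every state is $t_0$-regular, because $\|A\|_F\le\rho^2$ and $|sm|\le\rho$.

For fixed $A\ne0$, the variables $|Ag_j|^2/\|A\|_F^2$ are nonnegative, with mean one and second moment at most three. The lower-tail Chernoff bound shows that their average is below $1/4$ with probability at most $\exp(-11L(3/4)^2/6)\le e^{-L}$. Outside this event, passing (4) implies $t$-regularity, with the backward Euler point as witness.

Call $z$ *good* for $(i,t)$ if it is $t$-regular at $s_i$ and lies outside the exceptional set of Theorem 2. For an exact trajectory,
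$$\mathbb P\{t\text{ passes at index }i\text{ but the state is not good}\}\le15nLe^{-L}.\tag{15}$$
A step of scale $t$ has $|h|\le2\theta t=\vartheta r/4$, so Theorem 2 applies at good states.

**Step 2: tests are locally constant with high probability.** Normalize a level and move the state by at most $\omega\le1/\rho$. The denoiser is $\rho^2$-Lipschitz at this and smaller levels, so the second statistic in (4) changes by at most $C\rho^4\omega$.

The posterior density changes by a factor between $e^{-2\rho\omega}$ and $e^{2\rho\omega}$. Hence $Ag_j$ changes by at most $C\rho^2\omega\,\mathbb E_z|\langle X,g_j\rangle|$. Averaged over the probes, the oscillation of the first statistic on the ball is at most $C\rho^3\omega$.

Since $U$ is independent and uniform, a union bound gives
$$\mathbb P\{\text{some test is nonconstant on the }\omega\text{-ball about some exact grid state}\}\le CML\rho^4\omega.\tag{16}$$

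**Step 3: one transition.** Fix the rule randomness. Let $W$ be the set of states at level $s_i$ whose ideal run visits $i$ and selects $t$. Let $F,\Phi$ be the maps for this step, ending at $s'$. Let $W^\circ$ consist of the good points whose closed $\delta$-ball lies in $W$.

Two states within $\delta$ have exact *past* trajectories within $\delta$ at all earlier levels, by monotonicity. Membership in $W$ depends only on tests at these levels and at $s_i$. Thus (15) and (16) bound the expected mass of $W\setminus W^\circ$ by $C(nLe^{-L}+ML\rho^4\delta)$.

For $z\in W^\circ$, we have $|\Phi^{-1}F(z)-z|\le|F(z)-\Phi(z)|\le\delta$. Therefore $F(W^\circ)\subset\Phi(W)$.

The map $F$ is also injective on $W^\circ$. If $F(z_1)=F(z_2)$, then $|z_1-z_2|\le|\Phi(z_1)-\Phi(z_2)|\le2\delta$. Conclusion 1 of Theorem 2 and Cauchy's estimate then give
$$|z_1-z_2|\le|(F-\Phi)(z_1)-(F-\Phi)(z_2)|\le C\rho\delta|z_1-z_2|,$$
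which forces $z_1=z_2$.

By change of variables, the measure $F_\#(\min(1,J)f_{s_i}\mathbf 1_{W^\circ})$ is dominated by $f_{s'}\mathbf 1_{\Phi(W)}=\Phi_\#(f_{s_i}\mathbf 1_W)$. It is also dominated by $F_\#(f_{s_i}\mathbf 1_W)$. Hence
$$\big\|F_\#(f_{s_i}\mathbf 1_W)-\Phi_\#(f_{s_i}\mathbf 1_W)\big\|_1\le2\int_{W\setminus W^\circ}f_{s_i}+2\int_{W^\circ}|\log J|\,f_{s_i},\tag{17}$$
where $\|\cdot\|_1$ is the total mass of the absolute value of a signed measure. The last integral is at most $C\rho^2\delta$. Summed over all $(i,t)$, these errors have expectation at most $C\mathcal E$.

**Step 4: accumulation.** Still conditioning on the rule randomness, let $\lambda_j$ be the sub-probability law of the ideal state on visiting level $j$. Let $\widehat\lambda_j$ be its numerical counterpart. Include the stopping level among these levels.

Subtract the recursions for $\widehat\lambda_j$ and $\lambda_j$. Their difference is the sum of the initial discrepancy and the signed errors in (17), each propagated by the numerical transitions. A run visits a level at most once, so propagation to that level does not increase $\|\cdot\|_1$. The initial discrepancy is at most $s_0R\le e^{-L}$. Therefore
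$$\mathbb E\|\widehat\lambda_j-\lambda_j\|_1\le C\mathcal E\quad\text{at every level.}\tag{18}$$
At the stopping level, $\lambda_j$ is the exact marginal. This proves conclusion 1.

Summing (18) over levels, the expected numerical and ideal step counts differ by at most $CM\mathcal E\le1$. Lemma 9 now gives (5), because $1/\vartheta\le(C_0\kappa\rho L/\varepsilon)^{36/p}$.

By (15) and (18), all numerical steps start at good states except with probability $CM\mathcal E\le\varepsilon$. Each local error is then at most $\delta$. Pulling these errors back to $s_0$ does not increase them, so their sum is at most $M\delta\le\varepsilon$. This proves conclusion 2.

**Step 5: inversion.** Follow the exact trajectory through the input. Apply (15) at all grid levels, Theorem 2 at $S$ with scale $t_0$, and (16) with $\omega=M\delta\le1/(80\rho)$. The total exceptional probability is at most $C\mathcal E$.

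On the complement, we claim that after $k$ steps the numerical run has followed the ideal schedule and is within $k\delta$ of the exact state. The tests agree by (16). Conclusion 1 of Theorem 2 applies on the ball containing the numerical state, so the next local error is at most $\delta$. The exact downward flow does not increase the previous error. This proves the claim by induction. The final error is at most $M\delta\le\varepsilon$, and the exceptional event adds at most $CM\mathcal E$ to the expected step count. ∎

*Proof of Corollary 4.* Take $p$ Chebyshev nodes in $[0,1]$. Predict the states at these nodes by Euler's method, perform $p-1$ Picard updates with the interpolating polynomial, and integrate the last interpolant. Each update gains one order until the interpolation error dominates, so this explicit method has order at least $p$. It has at most $p^2+1$ stages. Its row sums are bounded by the Lebesgue constant, so $\kappa\le C\log(2p)$.

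For $p=\lceil\log(\rho/\varepsilon)\rceil+3$, we have $L=O(p)$, and the last factor in (5) is bounded. Multiply by $n+CL$ and use Lemma 6. ∎

### B.5 THE LOWER BOUND

*Proof of Theorem 5.*

**The law.** Scale so that $S=1$ and $R=\rho$, and put $\beta=\rho^{-4}$. Create one block of coordinates for every pair $(a,s_*)$ with $a>0$ and
$$a^2\in\mathbb Z\cap[\sqrt\rho,\rho^2/16],\qquad s_*\in\rho^{-2}\mathbb Z\cap[1/4,1].$$
The block has $K_a=\lceil2\beta e^{a^2/2}\rceil\le3\beta e^{a^2/2}$ coordinates. For each of them, place mass $\beta/K_a$ at $(a/s_*)e_i$. Put the remaining mass, at least $1/2$, at the origin. For large $\rho$, there are at most $e^{\rho^2}$ atoms, all of norm at most $\rho$.

Within a block, use time $\lambda=s/s_*$ and coordinates $v_i=a(z_i-a)$. Let $w_i$ be the posterior weight of atom $i$. Comparing that atom with the origin gives, whatever the other coordinates are,
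$$\frac{dv_i}{d\lambda}=a^2w_i,\qquad0\le w_i\le\exp\big(\lambda v_i-(\lambda-1)^2a^2/2\big).\tag{19}$$
Under $f_s$, the block consists of standard Gaussians, except that with probability $\beta$ one coordinate is shifted by $\lambda a$.

Set $B_1=\log16$ and $B_{j+1}=\log16+4\kappa e^{B_j}$. Choose $\Lambda$ with $\log\Lambda>B_{n+1}$ and $\Lambda/8-\log\Lambda\ge1$, and put $c=1/(64\Lambda)$. Suppose $N<c\rho^2$. Some step $[s,s']$ meets $[1/2,1]$ in an interval of length at least $32\Lambda/\rho^2$. Let $F$ be its map. Accuracy at both endpoints implies
$$\mathrm{TV}(F_\#f_s,f_{s'})\le2\rho^{-5}.\tag{20}$$
We contradict this for $\rho$ large in terms of the method.

**Case 1: $s'-s\le\rho^{-1/2}$.** Choose a block with $s_*\in[s,s+\rho^{-2}]$ and $a^2=\lceil\Lambda/h\rceil$, where $h=(s'-s)/s_*$. These parameters are in the allowed ranges. The step runs from $\lambda_0\in[1-4\rho^{-2},1]$ to $\lambda_1\ge1+3h/4$, and $\Lambda\le ha^2\le2\Lambda$.

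Put $\ell=\log(\Lambda/16)$. We claim that a coordinate starting with $v\le-\ell$ has value at most $B_j-\log\Lambda<0$ at stage $j$. If this holds through stage $j$, then (19) bounds its weights so far by $2e^{B_j}/\Lambda$. The next value is at most $-\ell+4\kappa e^{B_j}=B_{j+1}-\log\Lambda$, as required. In particular, its output value is negative.

Thus the output event $\{\max_iv_i\ge0\}$ requires an input coordinate with $v_i>-\ell$. The Gaussian tail bound shows that its probability under $F_\#f_s$ is at most
$$\beta\Big(\frac12+\frac\ell a\Big)+K_a\,\mathbb P\{\mathcal N(0,1)>a-\ell/a\}
\le\beta\Big(\frac12+\frac{\log\Lambda}a+\frac\Lambda{8a}\Big).$$
Since $ha\to0$, its probability under $f_{s'}$ is at least
$$\beta\,\mathbb P\{\mathcal N(0,1)\ge-3ha/4\}\ge\beta\Big(\frac12+\frac\Lambda{4a}\Big).$$
The difference is at least $\beta/a\ge4\rho^{-5}$, contradicting (20).

**Case 2: $s'-s>\rho^{-1/2}$.** Choose $s_*\in[s'-\rho^{-1/2},s']$ at distance at least $\gamma=\rho^{-1/2}/(4n+4)$ from both ends of this interval and from all stage times. Take $a^2=\lfloor\rho^2/16\rfloor$. Every stage has $\lambda\le4$ and $|\lambda-1|\ge\gamma$.

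By (19), a coordinate with $v\le1$ has weight at most $e^{4-\gamma^2a^2/2}=e^{-\Omega(\rho)}$ at every stage. Induction over the stages shows that a coordinate starting with $v\le0$ ends with $v\le1$.

Under $f_s$, the event $\{\max_iv_i>0\}$ has probability at most
$$\beta\,\mathbb P\{\mathcal N(0,1)>\gamma a\}+K_a\,\mathbb P\{\mathcal N(0,1)>a\}=o(\beta).$$
Under $f_{s'}$, the event $\{\max_iv_i>1\}$ has probability at least $(1-o(1))\beta$. The distance in (20) is therefore at least $\beta/2$, again a contradiction. ∎
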